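\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Exact Quantum Algorithms for Non-smooth Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

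\begin{document}
\maketitle

\begin{abstract}
We study how many function values are needed to find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\RB^d$ \emph{with certainty}. In fixed dimension, a classical algorithm that never errs needs $\Omega((L/\epsilon)^{(d-1)/2})$ queries, even if it is randomized. We give a quantum algorithm that is correct with probability one and makes $(1+\Delta/(\delta\epsilon))\cdot(L/\epsilon)^{o(1)}$ queries in the worst case, where $\Delta$ bounds the initial gap. In the plane the last factor is polylogarithmic. The speedup in the dependence on $L$ is therefore superpolynomial in every fixed dimension $d\ge2$, and exponential for $d=2$. The main tool is a signed counting identity, derived from winding numbers, which lets us make the success probability of a descent step exactly $1/4$.
\end{abstract}

\section{Introduction}
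We consider the problem
\begin{align}
\min_{x\in\RB^d} f(x),
\end{align}
where $f$ is $L$-Lipschitz, may be \emph{non-convex} and \emph{non-smooth}, and is accessed through its values. Since the work of Zhang et al.~\cite{zhang}, the usual target for this class has been a $(\delta,\epsilon)$-Goldstein stationary point~\cite{goldstein} (cf.\ Section~\ref{sec:gold}).

Randomized methods reach this target efficiently. They need $\cO(\delta^{-1}\epsilon^{-3})$ gradients~\cite{cutkosky} or $\cO(d\delta^{-1}\epsilon^{-3})$ function values~\cite{ks}, and the cutting-plane method of Davis et al.~\cite{davis} needs $\tilde\cO(d\delta^{-1}\epsilon^{-2})$ values and gradients. Liu, Guan, He and Lui~\cite{liu} introduced quantum methods for the problem. Their QGFM+ makes $\tilde\cO(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ queries to a quantum stochastic value oracle. The guarantees of all these methods hold in expectation or with high probability.

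Certainty is far more expensive. Deterministic algorithms cannot be dimension-free~\cite{jordan,tian}. Kornowski~\cite{kornowski} and Ding and Yuan~\cite{ding} recently showed that they need $(L/\epsilon)^{\Omega(d)}$ queries, even when a query reveals $f$ on a neighborhood of the query point. Searching a net of directions attains $(L/\epsilon)^{\cO(d)}$ queries per descent step~\cite{ding}.

The quantum counterpart of a deterministic algorithm is an \emph{exact} algorithm, which has a worst-case query bound and is correct with probability one. For total Boolean functions, exact algorithms can give a polynomial speedup~\cite{ambainis} and no more~\cite{beals}. The standard exponential speedups rely on rigid promises, such as a perfectly balanced input~\cite{dj} or a hidden period~\cite{bh}. Lipschitz continuity is only a system of inequalities, and the large quantum speedups known to us in continuous optimization, such as~\cite{augustino,leng}, allow error. Liu et al.~\cite{liu} mention the acceleration of deterministic methods as future work, but we know of no study of exact algorithms for this problem. This leads to our question.

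\vskip 0.2cm
\textit{Can a quantum algorithm find a Goldstein stationary point with certainty, without paying $(L/\epsilon)^{\Omega(d)}$?}
\vskip 0.2cm

\begin{table}[t]
\centering
\caption{Query complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point, for fixed $d\ge3$, $L$, $\Delta$ and $\delta<\Delta/L$. QGFM+ also handles stochastic objectives; the other rows concern noiseless oracles.}\label{tbl}
\vskip0.1cm
\begin{tabular}{ccccc}
\toprule
\bf Method & \bf Oracle & \bf Guarantee & \bf Query Complexity & \bf Reference\\
\midrule
Cutting plane & classical, 1st order & high probability & $\tilde\cO(\delta^{-1}\epsilon^{-2})$ & \cite{davis}\\
QGFM+ & quantum, 0th order & expectation & $\tilde\cO(\delta^{-1}\epsilon^{-7/3})$ & \cite{liu}\\
\midrule
Net search & classical, 0th order & deterministic & $\cO(\delta^{-1}\epsilon^{-(d+1)})$ & \cite{ding}\\
Lower bound & classical, any order & deterministic & $\Omega(\epsilon^{-(d-2)/2})$ & \cite{ding}\\
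Lower bound & classical, 0th order & never errs & $\Omega(\epsilon^{-(d-1)/2})$ & Theorem~\ref{thm:lower}\\
\midrule
EQGFM & quantum, 0th order & exact & $\delta^{-1}\epsilon^{-1-o(1)}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

We show that it can. Our contributions are the following.
\begin{itemize}[leftmargin=0.5cm]
\item We prove a counting identity. At a non-stationary point, the descent directions carry signed weights, each accessible with few queries, whose sum is exactly one. We use it to build a sampler that returns a descent direction with probability exactly $1/4$. These results are in Section~\ref{sec:sampler}.
\item We propose the exact quantum gradient-free method (EQGFM). In every fixed dimension it uses $(L/\epsilon)^{o(1)}$ queries per descent step, and in the plane it uses $\polylog(L/\epsilon)$. See Section~\ref{sec:alg} and Table~\ref{tbl}.
\item We adapt the argument of~\cite{kornowski,ding} to show that classical algorithms that never err need $\Omega((L/\epsilon)^{(d-1)/2})$ values even when $\Delta=\cO(\delta\epsilon)$. This gives an exponential separation for Lipschitz functions of two variables.
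\end{itemize}
As in the Deutsch--Jozsa problem~\cite{dj}, the separation is from deterministic and zero-error classical algorithms. We claim no advantage over classical algorithms that may err.

\section{Preliminaries}
This section fixes the query model and reduces the problem to a single descent step.

\subsection{Preliminaries for Exact Quantum Computation}
We use the oracle of~\cite{liu} for a noiseless objective, $\mathbf U_f:|x\rangle|b\rangle\mapsto|x\rangle|b+f(x)\rangle$, together with its inverse. Only queries are counted; operations that do not depend on $f$ are free. We treat register contents as real numbers, and explain in Remark~\ref{rmk:finite} why finite registers suffice.

\begin{definition}[Statistic]
A function $\mu(f)$ is a $q$-statistic if it is the expected output of a quantum algorithm that makes at most $q$ queries and outputs a number in $[-1,1]$.
\end{definition}
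Independent runs show that a product of statistics is a statistic, with the costs added. A random choice of index shows that $\sum_ic_i\mu_i$ is a $q$-statistic if each $\mu_i$ is one and $\sum_i|c_i|\le1$. The next lemma is the familiar Chebyshev expansion technique, as used for example in~\cite{cks}.

\begin{lemma}\label{lem:cheb}
Let $\mu_1,\dots,\mu_k$ be $q$-statistics. Let $F$ be a real polynomial of degree at most $D$ in each variable, with $|F|\le\gamma$ on $[-1,1]^k$. Then $F(\mu_1,\dots,\mu_k)=(2D+2)^k\gamma\cdot\mu$ for an $\cO(kDq)$-statistic $\mu$.
\end{lemma}

\subsection{Preliminaries for Goldstein Stationarity}\label{sec:gold}
\begin{assumption}\label{ass}
The function $f:\RB^d\to\RB$ is $L$-Lipschitz, $d\ge2$, and $f(x_0)-\inf f\le\Delta$. We write $n=d-1$ and $R=L/\epsilon$. Increasing $L$ if necessary, we assume $R\ge16$.
\end{assumption}

\begin{definition}[Goldstein stationary point]
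Let $\partial_\delta f(x)$ be the convex hull of the Clarke subdifferentials~\cite{clarke} at the points of the closed ball $B_\delta(x)$. The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.
\end{definition}

Fix a point $x$. We represent directions as $\bar u=(1,u)$ with $u\in\RB^n$, and put
\[
Q=[-2,2]^n,\qquad Q^+=[-3,3]^n,\qquad s_0=\delta/(4\sqrt d).
\]
We call $u$ \emph{descending} if $f(x+s_0\bar u)<f(x)-\epsilon s_0/4$, and write $\dec(u)\in\{0,1\}$ for the indicator of this. We call $f$ \emph{sloped} at $x$ if there is $w\in[-1,1]^n$ such that
\begin{align}\label{eq:sloped}
f(y+s\bar w)\le f(y)-\epsilon s\qquad\text{whenever $s\ge0$ and }y,\ y+s\bar w\in B_\delta(x).
\end{align}
These notions depend on the coordinates. We use $2d$ \emph{frames}: for each of $\pm e_1,\dots,\pm e_d$, we fix a signed permutation of the coordinates that makes it the first basis vector.

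\begin{lemma}\label{lem:frame}
If $x$ is not $(\delta,\epsilon)$-Goldstein stationary, then $f$ is sloped at $x$ in at least one frame.
\end{lemma}

\section{A Descent Sampler with Known Success Probability}\label{sec:sampler}
Throughout this section the point $x$ and the frame are fixed. Amplitude amplification removes all error from a procedure whose success probability is known exactly~\cite{bh,bhmt}. We therefore look for a procedure that finds a descending direction with the same probability for every sloped $f$.

\subsection{A Counting Identity via Function Value Queries}
A \emph{probe} is a pair $c=(y,s)$ with $s>0$ and $\|y-x\|+3\sqrt d\,s\le\delta$, or the special symbol $*$. Its \emph{value} at $u\in\RB^n$ is
\[
\phi_{(y,s)}(u)=\frac{f(y)-f(y+s\bar u)}{s},\qquad \phi_*(u)=\epsilon\,(2-\|u\|_\infty).
\]
A value costs at most two queries. The probe $*$ records that $w$ lies well inside $Q$.

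\begin{lemma}\label{lem:probe}
Every probe $c$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item $\phi_c$ is $L$-Lipschitz, and $|\phi_c|\le3\sqrt dL$ on $Q^+$.
\item If $w\in[-1,1]^n$ satisfies \eqref{eq:sloped}, then $\phi_c(w)\ge\epsilon$.
\item (Splitting.) Let $u=\sum_i\lambda_iu_i$ be a convex combination with $\lambda_i>0$ and $u_i\in Q^+$. Without queries, one can construct probes $c_i$ with $\sum_i\lambda_i\phi_{c_i}(u_i)\le\phi_c(u)$.
\end{enumerate}
\end{lemma}

A \emph{test} at $h\in Q$ is a classical randomized procedure that either \emph{passes}, or fails and returns a probe $c$ with $\phi_c(h)\le3\epsilon/4$. The simplest test passes if $h$ is descending and otherwise returns $(x,s_0)$. Every test at a point close to $w$ passes, but the number of passing points is unknown. The following theorem gives them weights with a known sum.

\begin{theorem}\label{thm:count}
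There are a number $K\ge1$, a finite set $I$ with $\log|I|\le K$, and points $h_\iota\in Q$ for $\iota\in I$, all depending only on $d$ and $R$, with the following property. For every family of tests $(T_h)_{h\in Q}$, each making at most $q\ge1$ queries, there are $Kq$-statistics $\mu_\iota$ such that
\begin{align}\label{eq:count}
\sum_{\iota\in I}\Pr[T_{h_\iota}\text{ passes}]\cdot\mu_\iota(f)=1\qquad\text{for every sloped $L$-Lipschitz $f$.}
\end{align}
One can take $K=\exp\big(\cO(d\log d+\sqrt{d\log d\,\log R})\big)$, and $K=\cO(\log^2R)$ when $d=2$.
\end{theorem}

\begin{remark}
The idea is to count a candidate for $w$, and then to subtract the candidates that would show it to be wrong. Each further correction forces $f$ to be steeper somewhere, so the Lipschitz bound ends the recursion. For $d=2$ the argument is elementary (Appendix~\ref{app:plane}). In general the corrections are organized by winding numbers (Appendix~\ref{app:general}).
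\end{remark}

\subsection{Calibration of a Cutting-Plane Method}
The sum \eqref{eq:count} has too many terms to amplify directly. We use it instead to compensate for the failures of a randomized method. For this, each term multiplied by the failure probability must be a very small multiple of a statistic.

\begin{lemma}\label{lem:damp}
For every $\Gamma\ge1$ there is a classical randomized procedure $\cC$ that returns a descending direction or fails, with the following property. Its failure probability is a finite sum $\pi(f)=\sum_{\sigma\in\Sigma}\pi_\sigma(f)$, and for each $\sigma\in\Sigma$ and $h\in Q$ there are a test $T_h^\sigma$ and a statistic $\nu_{\sigma,h}$ with
\begin{align}\label{eq:damp}
\pi_\sigma(f)\cdot\Pr[T^\sigma_h\text{ passes}]=\frac{e^{-\Gamma}}{2|\Sigma|}\,\dec(h)\,\nu_{\sigma,h}(f)\qquad\text{for every $L$-Lipschitz $f$.}
\end{align}
The procedure, the tests and the statistics each cost $d^{\cO(d)}\,\Gamma\polylog R$ queries.
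\end{lemma}

\begin{remark}
The procedure $\cC$ is a cutting-plane method over directions, as in Davis et al.~\cite{davis}. Its cuts come from smoothing a monotone transform of the objective, an idea used by Lee and Valiant~\cite{lv} for star-convex functions. What we need from it is the exact equation \eqref{eq:damp}.
\end{remark}

Take $\Gamma=K$, and let $\mu^\sigma_\iota$ be the statistics that Theorem~\ref{thm:count} provides for the tests $(T^\sigma_h)_h$. Multiply \eqref{eq:count} by $\pi_\sigma$, apply \eqref{eq:damp}, and sum over $\sigma$. For sloped $f$ and uniformly random indices, this gives
\begin{align}\label{eq:fail}
\pi(f)=\tfrac12\,\EB_{\iota}\big[\dec(h_\iota)\,\hat\mu_\iota(f)\big],\qquad\text{where }\ \hat\mu_\iota=e^{-K}|I|\cdot\EB_\sigma\big[\nu_{\sigma,h_\iota}\,\mu^\sigma_\iota\big].
\end{align}
Since $|I|\le e^K$, each $\hat\mu_\iota$ is a statistic. Algorithm~\ref{alg:sampler} uses \eqref{eq:fail} to recover exactly the probability that $\cC$ loses.

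\begin{algorithm}[t]
\caption{Calibrated Descent Sampler}\label{alg:sampler}
\begin{algorithmic}[1]
\STATE Draw $\iota,\iota'\in I$ and $\theta\in\{1,2,3,4\}$ uniformly and independently. Set $\lambda=1-\dec(h_{\iota'})/2$.
\STATE \textbf{if} $\theta=1$ \textbf{then} run $\cC$; if it finds a direction, return that direction with probability $\lambda$.
\STATE \textbf{if} $\theta=2$ and $\dec(h_\iota)=1$ \textbf{then} sample $X\in[-1,1]$ with mean $\hat\mu_\iota(f)$, and return $h_\iota$ with probability $(1+\lambda X)/2$.
\STATE If nothing has been returned, fail.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampler}
Algorithm~\ref{alg:sampler} makes $d^{\cO(d)}K^2\polylog R$ queries and returns only descending directions. If $f$ is sloped at $x$, it succeeds with probability exactly $1/4$.
\end{theorem}

\section{An Exact Quantum Algorithm for Finding the Goldstein Stationary Point}\label{sec:alg}
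One Grover iteration turns success probability $1/4$ into success probability one. If the amplified sampler fails in every frame, Lemma~\ref{lem:frame} shows that the current point is stationary. This is the stopping rule of Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Exact Quantum Gradient-Free Method (EQGFM)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{for} $t=0,1,\dots$
\STATE \quad In each frame, run Algorithm~\ref{alg:sampler} at $x_t$ coherently, apply one Grover iteration, and measure.
\STATE \quad \textbf{if} some frame yields a direction $u$ \textbf{then} set $x_{t+1}=x_t+s_0\bar u$ in that frame, \textbf{else return} $x_t$.
\STATE \textbf{end for}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} returns a $(\delta,\epsilon)$-Goldstein stationary point with probability one. In the worst case it makes
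\[
\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\cdot\exp\Big(\cO\big(d\log d+\sqrt{d\log d\,\log(L/\epsilon)}\big)\Big)
\]
queries to $\mathbf U_f$. For $d=2$ it makes $(1+\Delta/(\delta\epsilon))\cdot\polylog(L/\epsilon)$ queries.
\end{theorem}

The lower bounds of~\cite{kornowski,ding} assume $\Delta>\delta L$ and give nothing in the plane. Their idea of choosing a direction far from all differences of query points also proves the following version.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $R\ge16$ and $\Delta\ge7\delta\epsilon$. Consider a classical algorithm with value queries that never returns a wrong answer under Assumption~\ref{ass}, whatever its random choices. Every halting run on $f\equiv0$ makes at least $(R/4)^{(d-1)/2}-1$ queries.
\end{theorem}

\begin{remark}[The speedup]
Take $\Delta=7\delta\epsilon$. The two theorems give $\polylog R$ against $\Omega(\sqrt R)$ for $d=2$, and $R^{o(1)}$ against $\Omega(R^{(d-1)/2})$ for every fixed $d$. For growing $d$, the quantum bound is the smaller one once $R\ge d^{C}$, for an absolute constant $C$.
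\end{remark}

\begin{remark}[Stochastic objectives]
Suppose that $f$ is the average of $N$ components $F(\cdot;\xi)$, accessed as in~\cite{liu}. Theorem~\ref{thm:main} then holds with an extra factor $\cO(N)$. Linear dependence on $N$ is unavoidable for exact algorithms. To see this, take $x_0=0$, $\Delta=8\delta\epsilon$ and $F(y;\xi)=4\epsilon|y_1-2\delta b_\xi|$ with $b_\xi=\pm1$. If at least $3/4$ of the signs agree, then the first coordinate of every stationary point has that sign. For an exact $T$-query algorithm, the probability that this coordinate is positive symmetrizes to a nonzero polynomial of degree at most $2T$ in the number of positive signs~\cite{beals}. It has more than $N/4$ roots, so $T\ge N/8$.
\end{remark}

\begin{remark}[Finite precision]\label{rmk:finite}
Exactness does not come from infinite precision. Replace $f$ by the function obtained by rounding arguments and values to a fine grid, and run the algorithm with $2L$ and $\epsilon/2$ in place of $L$ and $\epsilon$. The splitting rule and the integral computations of Appendix~\ref{app:damp} hold for any measurable function. The Lipschitz bound and \eqref{eq:sloped} are applied only with distance bounds and probe lengths that exceed a positive number depending on $(d,R,\delta)$, because only finitely many splitting weights can occur. On a fine enough grid, the factors of two therefore absorb the rounding errors. The algorithm then reads a finite table, and each random choice has finitely many relevant outcomes.
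\end{remark}

\section{Conclusion and Future Work}
We have shown that quantum queries find Goldstein stationary points with certainty at a cost whose exponent in $1/\epsilon$ does not grow with the dimension. No classical zeroth-order algorithm can do this. We have not proved a matching quantum lower bound, and we have not tried to reduce the factor $d^{\cO(d)}$ or the work between queries. It would be interesting to know whether $\polylog(L/\epsilon)$ queries per step suffice in dimension three, and whether similar counting identities make other numerical algorithms exact.

\appendix

\section{The Proofs of Lemmas~\ref{lem:cheb}, \ref{lem:frame} and~\ref{lem:probe}}
\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
Round the output of the algorithm for $\mu_i$ randomly to $\pm1$, preserving its mean, and defer all measurements. Then $\mu_i=\langle\psi|Z|\psi\rangle$, where $|\psi\rangle$ is prepared with $q$ queries and $Z$ is a known reflection. On the span of $|\psi\rangle$ and $Z|\psi\rangle$, the unitary $V=(2|\psi\rangle\langle\psi|-\mathrm{Id})Z$ is a rotation by $\arccos\mu_i$. Hence $\langle\psi|V^j|\psi\rangle$ is the $j$-th Chebyshev polynomial of $\mu_i$, and the Hadamard test shows that it is an $\cO(jq)$-statistic. Now expand $F$ in products of Chebyshev polynomials. There are at most $(D+1)^k$ terms, and by orthogonality each coefficient has absolute value at most $2^k\gamma$.
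\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Let $g^*$ be the element of least norm in $\partial_\delta f(x)$, and let $v=-g^*/\|g^*\|_\infty$. Every $g\in\partial_\delta f(x)$ satisfies $\langle g,v\rangle\le-\|g^*\|^2/\|g^*\|_\infty\le-\epsilon$. In some frame $v=\bar w$ with $w\in[-1,1]^n$. Lebourg's mean value theorem~\cite{clarke} gives \eqref{eq:sloped}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Parts (i) and (ii) follow from the definitions, since $\|\bar u\|\le3\sqrt d$ on $Q^+$. For (iii) with $c=*$, take $c_i=*$ and use concavity. For $c=(y,s)$, take $c_i=(y+s\sum_{l<i}\lambda_l\bar u_l,\ \lambda_is)$. These are probes, and $\sum_i\lambda_i\phi_{c_i}(u_i)$ telescopes to $\phi_c(u)$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:count} in the Plane}\label{app:plane}
Here $Q=[-2,2]$. Let $w\in[-1,1]$ satisfy \eqref{eq:sloped}. A \emph{bracket of depth} $D>0$ is an interval $J\subseteq Q$ together with a probe of value at most $\epsilon-D$ at each endpoint. Its \emph{steepness} is $D/|J|$. By Lemma~\ref{lem:probe}, $w$ is at distance at least $D/L$ from both endpoints. In particular, $w\notin J$ if the steepness exceeds $L$.

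\paragraph{One step.} Let $h$ be the midpoint of a bracket $J$. On each side of $J$ take the points $u=h\pm t|J|/2$ with $t=5/4,(5/4)^2,\dots$, reducing the last value of $t$ so that the last point is the endpoint of $Q$. Take no points on a side where $J$ already reaches that endpoint. The endpoint of $J$ on the side of $u$ equals $(1-1/t)h+u/t$. For each $u$, split the probe of that endpoint accordingly and evaluate the two parts. There are two cases.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item Some resulting probe has value at most $\epsilon-3D/4$ at $h$. Then the halves $J_1,J_2$ of $J$ are brackets of depth $3D/4$, and
\[\one[w\in J]=\one[w\in J_1]+\one[w\in J_2].\]
\item Otherwise each $u$ receives a probe of value at most $t(\epsilon-D)-(t-1)(\epsilon-3D/4)\le\epsilon-tD/4$. The last bound also holds at the endpoints of $J$, where $t=1$. Consecutive points with parameters $t<t'$ bound a bracket $J'$ of depth $tD/4$ and length at most $t|J|/8$. These brackets tile the rest of $Q$, so
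\[\one[w\in J]=1-\sum_{J'}\one[w\in J'].\]
\end{enumerate}
In both cases the steepness grows by a factor of at least $3/2$, and the depth shrinks by a factor of at most $4$.

\paragraph{The recursion.} Start from a bracket of depth $\epsilon/4$, whose steepness is at least $\epsilon/16$. Apply the step recursively, discarding brackets of steepness above $L$. The recursion has $\cO(\log R)$ levels. A bracket that is not discarded has length at least $D/L\ge R^{-\cO(1)}$, so its step makes $\cO(\log R)$ queries and creates $\cO(\log R)$ children.

Index the nodes of the recursion by words of child numbers. To a word of length $l$ assign $(-1)^l$ if its node exists and falls under case (b), and assign $0$ otherwise. These terms sum to $\one[w\in J]$. There are $\exp(\cO(\log R\log\log R))$ words, and each term is computed with $\cO(\log^2R)$ queries, without knowledge of $w$.

\paragraph{The first bracket.} Run the tests at different points with independent randomness. With the probe $*$ at its endpoints, $Q$ is a bracket of depth $\epsilon/4$. If the test at the midpoint of such a bracket fails, both halves are again brackets of depth $\epsilon/4$. Following the half that contains $w$, we meet a passing test within $\cO(\log R)$ steps. Hence, summing over the dyadic subintervals $J$ of $Q$ down to that level,
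\[
1=\sum_J\one[\text{the test at the midpoint of $J$ passes}]\cdot\one[\text{the tests of all proper ancestors fail}]\cdot\one[w\in J].
\]
When the second factor is one, $J$ is a bracket and we expand the third factor as above. Let $\iota$ range over pairs of an interval $J$ and a word, and let $h_\iota$ be the midpoint of $J$. The first factor is independent of the others, so taking expectations gives \eqref{eq:count} with $K=\cO(\log^2R)$. \qed

\section{The Proof of Theorem~\ref{thm:count} in General Dimension}\label{app:general}
We first show that a certain game is short. We then turn its strategy into the identity. Set
\[
k_0=\Big\lceil32d+\sqrt{d\log R/\log d}\,\Big\rceil,\qquad G=\max\big\{(9d)^2,\ (128\sqrt dR)^{4/k_0}\big\},\qquad M=\big\lfloor(9d)^{k_0}G^{8n}\big\rfloor,
\]
and let $\eta=\epsilon/(32M)$ and $\theta_j=3\epsilon/4+4j\eta$. Since $M\le G^{k_0/2}G^{k_0/4}$, we have
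\begin{align}\label{eq:param}
G^{k_0}\eta\ge4\sqrt dL,\qquad\theta_M+2\eta<\epsilon,\qquad\log M=\cO\big(d\log d+\sqrt{d\log d\,\log R}\big).
\end{align}

\subsection{A Game with Hints}
In round $j=1,2,\dots$ a player names a point $b\in Q$. She is then given an arbitrary probe of value at most $\theta_j-\eta$ at $b$, and an arbitrary \emph{hint} $h\in Q$. After making queries, she either moves to the next round or \emph{refutes} the hint by producing a probe of value at most $\theta_j$ at $h$. A refutation ends the game.

\begin{lemma}\label{lem:game}
There is a deterministic strategy that makes $\cO(dM)$ queries and, for every $L$-Lipschitz $f$, refutes a hint in round $M$ at the latest.
\end{lemma}
\begin{proof}
The player refutes as soon as she sees a suitable probe. We assume that this never happens and derive a contradiction. In round $j$, a \emph{$D$-mark} at $u$ is a probe of value at most $\theta_j-D\eta$ at $u$. It remains a $D$-mark in later rounds. Writing $h$ for the current hint, the player has three operations.
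\begin{itemize}[leftmargin=0.5cm]
\item \emph{Name.} Starting a round by naming $b$ gives a $1$-mark at $b$.
\item \emph{Dilate.} Suppose $u$ has a $D$-mark and $u'=h+G(u-h)\in Q$. Split the mark along $u=(1-1/G)h+u'/G$. The resulting value at $h$ exceeds $\theta_j$, so $u'$ receives a $GD$-mark.
\item \emph{Refine.} Let $X$ be a set of $D$-marked points and let $N\subset Q$ be finite. Let $C$ be the convex hull of $h$ and the points of $N$ without a $D$-mark. If $C$ meets $X$, split such a mark among at most $d$ of these points, by Carath\'eodory's theorem. One of them receives a $D$-mark, and it is not $h$. After at most $|N|$ splittings, $C$ is disjoint from $X$.
\end{itemize}
A \emph{step} is a new round or a splitting.

\smallskip\noindent\textbf{Claim.} \emph{Let $B\subseteq Q$ be a convex body, and let $N\subset B$ have at most $G^{8n}$ points. There is a procedure $\mathrm{Thin}_k(B,N)$ with at most $(9d)^kG^{8n}$ steps that ends in one of two ways. Either it \emph{escapes}, meaning that the current hint is outside $B$, or it returns a compact convex set $C\subseteq B$ with $\vol C\le\vol B/G$ such that all points of $N\setminus C$ have $G^k$-marks.}
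\smallskip

For $k=0$, name every point of $N$ and return $C=\emptyset$. To pass from $k$ to $k+1$, use John's theorem to choose affine coordinates in which $\BB\subseteq B\subseteq n\BB$, where $\BB$ is the unit ball. Distances in the proof of the claim refer to these coordinates. Put
\[
\gamma=\frac1{nG},\qquad r=\frac{\gamma}{2G},\qquad\rho=\frac rn,\qquad\alpha=\frac{\gamma\rho}{2n}.
\]
Let $N'$ be a maximal $\alpha$-separated subset of $B$. Then $|N'|\le(1+2n/\alpha)^n=(1+8n^5G^3)^n\le G^{8n}$.

Starting from $B_0=B$, call $\mathrm{Thin}_k(B_i,N'\cap B_i)$ for $i=0,1,\dots$. If the call returns a set $C_i$ that contains a ball of radius $r$, continue with $B_{i+1}=(C_i+\rho\BB)\cap B$. By induction on $i$, all of $N'\setminus C_i$ has $G^k$-marks. The set $C_i+\rho\BB$ lies in a translate of $(1+1/n)C_i$, so
\[\vol B_{i+1}\le(e/G)\vol B_i\le G^{-1/2}\vol B_i.\]
Every $B_i$ contains a ball of radius $r$, and $(n/r)^n\le G^{4n}$. Hence there are at most $8n+1$ calls. The loop stops in one of two ways:
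\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item a call returns a set with no ball of radius $r$, and in this case the player starts one more round, naming any point;
\item a call escapes.
\end{enumerate}
Let $h$ be the current hint. If $h\notin B$, escape. Otherwise at least one call has returned a set; let $C'$ be the last one. In case (b), $\operatorname{dist}(h,C')>\rho$. Dilate every point of $N'\setminus C'$ whose image lies in $B$, refine $N$ against the resulting $G^{k+1}$-marks, and return the hull $C\ni h$.

We show that $C$ contains no ball $p+\gamma\BB$. If it did, it would contain $Z_\lambda=h+\lambda(p-h)+\lambda\gamma\BB$ for all $\lambda\in(0,1]$. Dilation maps $Z_\lambda$ onto $Z_{G\lambda}$, and $C$ contains no dilated point. Therefore
\[Z_\lambda\cap N'\subseteq C'\qquad\text{for all }\lambda\le1/G.\]
In case (a), take $\lambda=1/G$. The ball $Z_\lambda\subseteq B$ has radius $2r$, and each ball of radius $\alpha$ inside it meets $N'$. Comparing support functions, $C'$ contains a ball of radius $2r-2\alpha\ge r$, a contradiction. In case (b), take $\lambda=\rho/(2n)$. Then $Z_\lambda$ has radius $\alpha$, so it meets $N'$, and it lies within distance $\rho$ of $h$. This contradicts $\operatorname{dist}(h,C')>\rho$.

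The volume of a convex body is at most its inradius times its surface area. Surface area is monotone under inclusion of convex bodies, and that of $B\supseteq\BB$ is at most $n\vol B$. Hence $\vol C\le\gamma n\vol B=\vol B/G$. The number of steps is at most $(8n+1)(9d)^kG^{8n}+1+2G^{8n}\le(9d)^{k+1}G^{8n}$. This proves the claim.

The player runs $\mathrm{Thin}_{k_0}$ on $Q$ and its $2^n$ vertices. This takes at most $M$ steps and cannot escape. The returned set misses a vertex of $Q$, which therefore has a $G^{k_0}$-mark. By \eqref{eq:param} the value of that mark is below $-3\sqrt dL$, contradicting Lemma~\ref{lem:probe}(i).
\end{proof}

A \emph{$j$-state} is the record of $j$ rounds of this strategy without a refutation. There is one $0$-state, and there is no $M$-state.

\subsection{From the Game to the Identity}
Let $w\in[-1,1]^n$ satisfy \eqref{eq:sloped}. The constructions below do not use $w$; it appears only in their analysis. Fix the randomness of all tests for the moment, and put $\beta=\eta/L$. The word ``first'' refers to arbitrary total orders fixed in advance.

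\paragraph{Chains.} We use integer combinations of ordered tuples, with the usual boundary $\partial$; see~\cite[Section~2.1]{hatcher}. Each vertex has a \emph{position} in $\RB^n$, so that each tuple determines an affine simplex. An $(n-1)$-cycle $z$ that avoids $w$ has a winding number $\wind(z,w)\in\tilde H_{n-1}(\RB^n\setminus\{w\})\cong\mathbb Z$. For $n=1$, a cycle is a $0$-chain whose coefficients sum to zero. Barycentric subdivision is
\[
\sd(y_0,\dots,y_l)=\sum_\pi\operatorname{sgn}(\pi)\,(\hat y_{\pi,0},\dots,\hat y_{\pi,l}),
\]
where $\pi$ runs over permutations and $\hat y_{\pi,i}$ is the average of $y_{\pi(0)},\dots,y_{\pi(i)}$. It commutes with $\partial$, preserves winding numbers, and multiplies diameters by at most $n/(n+1)$ when $l\le n$.

A \emph{$j$-vertex} is a triple $p=(u_p,c_p,S_p)$ consisting of a position $u_p\in Q^+$, a probe with $\phi_{c_p}(u_p)\le\theta_j+\eta$, and a $j$-state. A \emph{$j$-cycle} is an $(n-1)$-cycle of $j$-vertices whose simplices have diameter at most $\beta$. On such a simplex, the probe of any of its vertices has value at most $\theta_j+2\eta<\epsilon$. So every $j$-cycle avoids $w$.

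\paragraph{The interface of a coloring.} Let $a$ be an $n$-chain with simplices of diameter at most $\beta$. Suppose that each vertex is either \emph{white}, and carries a probe of value at most $\theta_j$ at its position, or \emph{black}, and lies in $Q$ and carries a $j$-state. Suppose also that all vertices of $\partial a$ are white.

Subdivide once, identifying each new vertex with the multiset of old vertices that it averages. Write $\sd a=a_\bullet+a_\circ$, according to whether $y_{\pi(0)}$ is black or white. Every vertex of $a_\bullet$ has a black member. On the other hand,
\[\partial a_\bullet=\sd\partial a-\partial a_\circ,\]
and every vertex on the right has a white member. So only vertices with members of both colors survive in $\partial a_\bullet$. Replace each such vertex by the triple of its position, the probe of its first white member, and the state of its first black member. The result is a $j$-cycle, which we call $\cut(a)$. Each simplex of $a_\circ$ lies within distance $\beta$ of a white vertex and therefore avoids $w$. Hence
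\begin{align}\label{eq:cut}
\wind(\cut(a),w)=\wind(\partial a,w).
\end{align}
The operator $\cut$ can be applied tuple by tuple, keeping only the faces all of whose vertices have members of both colors. Each tuple of $a$ then contributes at most $d\cdot d!$ signed tuples, determined by its own $d$ vertices and their labels.

\paragraph{The initial cycle.} Take a positively oriented simplex of diameter $\poly(d)$ that contains $Q$ in its interior. Subdivide it until the diameters are at most $\beta$, obtaining $a_0$. A vertex outside $Q$ is white, with the probe $*$. A vertex $h\in Q$ is black with the $0$-state if $T_h$ passes, and otherwise is white with the probe returned by $T_h$. Let $z_0=\cut(a_0)$. By \eqref{eq:cut}, $\wind(z_0,w)=1$.

\paragraph{Drifts.} For a $j$-vertex $p$ with $j<M$, let $b_p$ be the point that the player names next in state $S_p$. We will push $u_p$ away from $b_p$. To avoid degeneracy, let the \emph{drift} $v_p$ be the point of $(\beta/n)(\mathbb Z^n-\zeta)$ nearest to $u_p-b_p$, where $\zeta\in[0,1]^n$ is fixed below. Then $\tilde b_p=u_p-v_p$ is within distance $\beta$ of $b_p$, and so lies in $Q^+$.

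Whatever $\zeta$ is, the integer vectors that occur lie in a fixed set of at most $(15n/\beta)^n$ points. Each $n$-tuple of them lies in a hyperplane. The points of $[0,1]^n$ within distance $\nu$ of a hyperplane have volume at most $2\sqrt n\,\nu$. For $\nu=(15n/\beta)^{-n^2}/(4\sqrt n)$ we can therefore fix $\zeta$ at distance more than $\nu$ from all these hyperplanes. Every convex combination of $n$ drifts then has norm at least $\beta\nu/n$. Set $\Lambda=6n^{3/2}/(\beta\nu)$. Every simplex spanned by $n$ points of the form $u_p+\Lambda v_p$ now avoids $Q$, and $\log\Lambda=\cO(d^2\log(d/\beta))$.

\paragraph{From $z_j$ to $z_{j+1}$.} For each $j$-vertex $p$, introduce symbols $p^0$ and $p^1$ with positions $u_p$ and $u_p+\Lambda v_p$. We work with formal convex combinations of these symbols, and extend positions affinely. The prism operator
\[
(p_1,\dots,p_n)\longmapsto\sum_{i=1}^n(-1)^{i-1}(p_1^0,\dots,p_i^0,p_i^1,\dots,p_n^1)
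\]
sends a $j$-cycle $z_j$ to a chain with boundary $z_j^1-z_j^0$, where $z_j^0$ and $z_j^1$ are the two copies of $z_j$. Subdivide this chain a fixed number $\cO(d^3\log(d/\beta))$ of times, so that all diameters are at most $\beta$. Call the result $a_{j+1}$.

A vertex of $a_{j+1}$ is a formal combination $y=\sum_p(\lambda_pp^0+\lambda'_pp^1)$. The $p$ with $\lambda_p+\lambda'_p>0$ belong to one simplex of $z_j$. Let $h$ be the position of $y$, and let $c$ be the probe of the first such $p$. We color $y$ by the following rule.
\begin{enumerate}[leftmargin=0.7cm]
\item If $h\notin Q$, then $y$ is white with the probe $*$. Otherwise, if all $\lambda'_p$ vanish, then $y$ is white with the probe $c$.
\item In the remaining case, consider the point
\[
u=\frac{h+\Lambda\sum_p\lambda'_p\tilde b_p}{1+\Lambda\sum_p\lambda'_p}=\frac{\sum_p(\lambda_p+\lambda'_p+\Lambda\lambda'_p)\,u_p}{1+\Lambda\sum_p\lambda'_p}.
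\]
The second expression shows that $\phi_c(u)\le\theta_j+2\eta$. Split $c$ along the first expression. This gives a probe of value at most $\theta_j+2\eta$ at $h$ or at some $\tilde b_p$. If it does so at $h$, then $y$ is white with that probe.
\item Otherwise take the first such $p$. The probe has value at most $\theta_j+3\eta=\theta_{j+1}-\eta$ at $b_p$. Play round $j+1$ from the state $S_p$, with this probe and the hint $h$. If the player refutes the hint, then $y$ is white with her probe. If not, then $y$ is black with the resulting $(j+1)$-state.
\end{enumerate}
The rule depends only on $y$, and not on the tuple in which $y$ appears. By item 1, all vertices of $\partial a_{j+1}$ are white. Let $z_{j+1}=\cut(a_{j+1})$. The cycle $z_j^1$ avoids the convex set $Q$, which contains $w$ and $0$. So \eqref{eq:cut} gives
\[\wind(z_{j+1},w)=\wind(z_j^1,0)-\wind(z_j,w).\]
There is no $M$-state, so $z_M=0$. We conclude that
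\begin{align}\label{eq:wind}
1=\wind(z_0,w)=\sum_{j=0}^{M-1}(-1)^j\wind(z_j^1,0).
\end{align}

\paragraph{Expansion into local terms.} The right side of \eqref{eq:wind} does not involve $w$. All the operators above are linear and act tuple by tuple. Expanding them without cancellation writes $z_j$ as a sum, over words of length $j+1$, of signed tuples or zeros. The first letter selects a tuple of $a_0$ and a term of $\cut$. Each later letter selects a term of the prism operator, a permutation for each subdivision, and a term of $\cut$. The set of words depends only on $d$ and $R$, and the logarithm of its size is at most $M\poly(d)\log(RM)$.

The winding number of $z_j^1$ about $0$ is the sum of the signed solid angles of its simplices, normalized so that the whole sphere has measure one. So \eqref{eq:wind} is a sum, over words, of numbers in $[-1,1]$. To compute one of them it suffices to color $d$ vertices per letter. This takes at most $d$ tests and $\cO(d^2M^2)$ further queries.

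A term vanishes unless its initial tuple in $a_0$ has a black vertex. Split the term according to which vertex is the first black one. Let $\iota$ consist of the word and this vertex $h_\iota\in Q$. Finally, give the tests at different points independent randomness. The expectation of term $\iota$ is $\Pr[T_{h_\iota}\text{ passes}]\cdot\mu_\iota(f)$, where $\mu_\iota$ is its expectation when $T_{h_\iota}$ is replaced by the answer ``pass''. This proves \eqref{eq:count} with $K=M^2\poly(d)\log(RM)$, which has the stated size by \eqref{eq:param}. \qed

\section{The Proof of Lemma~\ref{lem:damp}}\label{app:damp}
Let $\kappa$ be the density of $d$ independent copies of a fixed random variable with a smooth even density supported in $[-1,1]$. Define
\begin{gather*}
\chi(y)=\one\Big[f(y)-f(x)+\frac\epsilon2(y_1-x_1)\le\frac{\epsilon s_0}8\Big],\\
t_0=\frac1{64\sqrt dR},\qquad r(t)=\frac{\min\{t,1-t\}}{4d},\qquad H=\int_{t_0}^{1-t_0}\frac{dt}{r(t)}=\cO(d\log(dR)).
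\end{gather*}
Below, $t$ is random with density $1/(Hr(t))$ on $[t_0,1-t_0]$. For $i\in[d]$ and $a=\pm1$, let
\[\kappa^t_{i,a}(z)=\big(1+a\operatorname{sgn}(1/2-t)\,z_i\big)\kappa(z).\]
These are probability densities. Their first and second partial derivatives in $z$ have $L^1$ norm at most an absolute constant $C_0\ge1$.

\paragraph{The procedure.} The procedure $\cC$ starts from the polytope $P=Q^+$ and performs $J=\lceil(4n)^nn\ln(24nR)\rceil$ rounds. In a round, choose $b$ and $A$ with $b+A\BB\subseteq P\subseteq b+nA\BB$, by John's theorem. If $b$ is descending, return it. Otherwise define
\[
E(z_1,z')=s_0\,(z_1,\ z_1b+Az'),\qquad\chi_t(z)=\chi\big(x+E(te_1+r(t)z)\big),\qquad g_{i,a}=-\EB_t\!\int\chi_t\,\nabla\kappa^t_{i,a}\,dz.
\]
The entries of $b$ and $A$ have absolute value at most $3$, so $\|Ez\|\le3\sqrt d\,s_0\|z\|_1$. Each of the $2d^2$ coordinates of the vectors $g_{i,a}/C_0$ is the mean of a $\pm1$ variable that can be sampled classically with two queries. Average $m$ samples of each, with $m$ fixed below, to obtain estimates $\tilde g_{i,a}$ of $g_{i,a}$.

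Select the pair $(i,a)$ that minimizes $\langle\tilde g_{i,a},e_1+ae_i/4\rangle$, and abbreviate its two vectors as $g$ and $\tilde g=(\tilde g_1,\tilde g')$. Take a unit vector $\omega$ with $\tilde g'=\|\tilde g'\|\omega$, and remove from $P$ all $u$ with
\begin{align}\label{eq:removed}
\langle\omega,A^{-1}(u-b)\rangle<-1/4.
\end{align}
If no round returns a direction, $\cC$ fails.

Let $\Sigma$ be the set of possible lists of sample averages for all $J$ rounds, so that $|\Sigma|\le(m+1)^{2d^2J}$. Let $\pi_\sigma$ be the probability of failing with the list $\sigma$. The list determines all polytopes and all selected pairs. Moreover, $\pi_\sigma$ is the product over the rounds of $1-\dec(b)$ and the probability of the recorded averages.

\paragraph{The tests.} Each round removes a translate of $A\BB/4$, hence at least a fraction $(4n)^{-n}$ of the volume. The final polytope has volume at most $(4nR)^{-n}$. This is less than the volume $(2R)^{-n}/n!$ of the convex hull of the points $h\pm e_l/(4R)$, $l\in[n]$. So, given $\sigma$ and $h\in Q$, one of these points, say $u$, is removed in some round. Fix $u$ and that round, to which all notation now refers. Put
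\[v=(1,v'),\qquad v'=A^{-1}(u-b),\qquad\tau=1/(32C_0d^4H).\]
Then $Ev=s_0\bar u$ and $\|v\|_1\le1+n^{3/2}\le d^2$.

Draw $t$, and then $z$ with density $\kappa^t_{i,a}$ for the selected pair. Let $p_+$ and $p_-$ be the probabilities that $\chi_t(z+\tau v)-\chi_t(z)$ equals $+1$ and $-1$. In the second event, the pair
\[c=\big(x+E(te_1+r(t)z),\ s_0r(t)\tau\big)\]
satisfies $\phi_c(u)<\epsilon/2$, and hence $\phi_c(h)\le3\epsilon/4$. It is a probe because $3\sqrt d\,s_0(9/8+1/8)\le\delta$.

The test $T^\sigma_h$ returns $(x,s_0)$ if $h$ is not descending. Otherwise it makes $m$ independent draws, returns $c$ if the second event occurs in one of them, and passes if it does not. Thus
\[\Pr[T^\sigma_h\text{ passes}]=\dec(h)\,(1-p_-)^m.\]

\paragraph{Two linear relations.} Suppose that $b$ is not descending, and let $\Psi(t)=\int\chi_t\kappa\,dz$. The function of $y$ in the definition of $\chi$ is $2L$-Lipschitz. It equals $0$ at $x$ and is at least $\epsilon s_0/4$ at $x+s_0\bar b$. The points sampled by $\Psi(t_0)$ and by $\Psi(1-t_0)$ lie within distance $3\sqrt d\,s_0\cdot5t_0/4<s_0/(16R)$ of these two points respectively. Hence $\Psi(t_0)=1$ and $\Psi(1-t_0)=0$. Changing variables so that only the kernel depends on $t$ gives, for $t\ne1/2$,
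\[
\Psi'(t)=-\frac1{r(t)}\int\chi_t\operatorname{div}\big[(e_1+r'(t)z)\kappa\big]dz,\qquad(e_1+r'(t)z)\kappa=\frac1{2d}\sum_{i,a}\Big(e_1+\frac a4e_i\Big)\kappa^t_{i,a}.
\]
Integrating over $t$ yields
\begin{align}\label{eq:l1}
\ell_1:=\frac1{2d}\sum_{i,a}\Big\langle g_{i,a},\,e_1+\frac a4e_i\Big\rangle+\frac1H=0.
\end{align}
Next, $p_+-p_-=\EB_t\int\chi_t(z)\big(\kappa^t_{i,a}(z-\tau v)-\kappa^t_{i,a}(z)\big)dz$ for the selected pair. The remainder in the first-order Taylor expansion of the kernel is a known function of $L^1$ norm at most $C_0d^4\tau^2$. So there is a $2$-statistic $\nu$ with
\begin{align}\label{eq:l2}
\ell_2:=p_+-p_--\tau\langle g,v\rangle-C_0d^4\tau^2\nu=0.
\end{align}

\paragraph{A uniformly small polynomial.} The coordinates of the $g_{i,a}/C_0$, together with $2p_+-1$, $2p_--1$ and $\nu$, are $k=2d^2+3$ statistics of constant cost. Regard them now as free variables in $[-1,1]^k$, with the estimates $\tilde g_{i,a}$ fixed by $\sigma$. Then $\ell_1$ and $\ell_2$ are affine functions of absolute value at most $3C_0$. We claim that at every point of this cube,
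\begin{align}\label{eq:max}
\max\Big\{\max_{i,a}\|g_{i,a}-\tilde g_{i,a}\|_\infty,\ p_-,\ |\ell_1|,\ |\ell_2|\Big\}>\tau^2.
\end{align}
Suppose not. The bound on $\ell_2$, together with $p_+\ge0$, gives
\[\langle\tilde g,v\rangle\ge-2\tau-C_0d^4\tau-d^2\tau^2\ge-1/(8H).\]
The bound on $\ell_1$ and the choice of the selected pair give $\langle\tilde g,e_1+ae_i/4\rangle\le-1/(2H)$. Whether or not $i=1$, this implies $\tilde g_1\le-1/(4H)+\|\tilde g'\|/4$. Therefore $\langle\tilde g',v'\rangle=\langle\tilde g,v\rangle-\tilde g_1>-\|\tilde g'\|/4$. This contradicts \eqref{eq:removed}, and \eqref{eq:max} follows.

Let $W$ be the probability of the averages recorded in this round. It is a product of binomial probabilities, and so a polynomial in our variables. Define
\[
F=W\cdot(1-p_-)^m\Big(1-\frac{\ell_1^2}{9C_0^2}\Big)^m\Big(1-\frac{\ell_2^2}{9C_0^2}\Big)^m.
\]
Its degree in each variable is at most $5m$, and each of its four factors lies in $[0,1]$ on the cube. Hoeffding's inequality gives $W\le\exp\big(-m\max_{i,a}\|g_{i,a}-\tilde g_{i,a}\|_\infty^2/(2C_0^2)\big)$. By \eqref{eq:max}, $0\le F\le\exp(-m\tau^4/(9C_0^2))$ on the whole cube.

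Now substitute the true statistics. If $b$ is not descending, then $F=W(1-p_-)^m$ by \eqref{eq:l1} and \eqref{eq:l2}. Let $W'$ be the product of all factors of $\pi_\sigma$ other than $W$. It is an $\cO(d^2Jm)$-statistic, and it vanishes if $b$ is descending. In either case,
\[\pi_\sigma\cdot\Pr[T^\sigma_h\text{ passes}]=\dec(h)\,W'F.\]
By Lemma~\ref{lem:cheb}, $W'F$ equals $(10m+2)^k\exp(-m\tau^4/(9C_0^2))$ times an $\cO(d^2Jm)$-statistic. We can choose
\[m=\cO\big(\tau^{-4}(\Gamma+d^2J\log(J/\tau))\big)=d^{\cO(d)}\,\Gamma\polylog R\]
so that this coefficient is at most $e^{-\Gamma}/(2|\Sigma|)$. Scaling the statistic down gives \eqref{eq:damp}. \qed

\section{The Proofs of Theorems~\ref{thm:sampler} and~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
The query bound follows from Theorem~\ref{thm:count} and Lemma~\ref{lem:damp} with $\Gamma=K$. Both branches return only descending directions. Let $f$ be sloped and put $D=\EB_\iota\dec(h_\iota)$. The variable $\lambda$ has mean $1-D/2$ and is independent of $\cC$, $\iota$ and $X$. Given $\theta=1$, the success probability is $(1-\pi)(1-D/2)$. Given $\theta=2$, by \eqref{eq:fail} it is
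\[
\frac D2+\frac12\Big(1-\frac D2\Big)\EB_\iota[\dec(h_\iota)\hat\mu_\iota]=\frac D2+\Big(1-\frac D2\Big)\pi.
\]
These two probabilities sum to one, and each branch is taken with probability $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One Grover iteration changes a success probability $\sin^2\alpha$ into $\sin^2(3\alpha)$, using three runs of the sampler or its inverse in total~\cite{bhmt}. If $x_t$ is not stationary, then $\alpha=\arcsin(1/2)$ in some frame, by Lemma~\ref{lem:frame} and Theorem~\ref{thm:sampler}. That frame yields a direction with probability one, so the algorithm does not return $x_t$.

The iteration only rescales the successful and the failing parts of the state. So every direction that is measured is descending, and each move decreases $f$ by more than $\epsilon s_0/4=\delta\epsilon/(16\sqrt d)$. There are therefore at most $1+16\sqrt d\,\Delta/(\delta\epsilon)$ iterations, each with $6d$ runs of the sampler or its inverse. The bounds on $K$ in Theorem~\ref{thm:count} finish the proof.
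\end{proof}

\section{The Proof of Theorem~\ref{thm:lower}}
Fix a halting run on $f\equiv0$, and translate so that its output is the origin. Let $Y$ consist of $x_0$ and the query points, and suppose that $|Y|<(R/4)^{(d-1)/2}$.

For a unit vector $v$, let $P_v$ be the projection onto $v^\perp$. If $e$ is a fixed unit vector and $v$ is uniform on the sphere, then $\|P_ve\|$ has density proportional to $t^{d-2}(1-t^2)^{-1/2}$ on $[0,1]$. Hence $\Pr[\|P_ve\|\le4/R]\le(4/R)^{d-1}$. By a union bound over pairs, there is $v$ with $\|P_v(y-y')\|\ge(4/R)\|y-y'\|$ for all $y,y'\in Y$.

The map $P_vy\mapsto\langle v,y\rangle$, for $y\in Y\cap B_{2\delta}(0)$, is therefore well defined and $(R/4)$-Lipschitz. Extend it to an $(R/4)$-Lipschitz function $\psi:v^\perp\to[-2\delta,2\delta]$, and put
\[
f_1(y)=2\epsilon\big(\langle v,y\rangle-\psi(P_vy)\big),\qquad\rho(y)=14\epsilon\min\{\delta/2,\ (2\delta-\|y\|)_+\},\qquad f=\max\{-\rho,\min\{f_1,\rho\}\}.
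\]
The function $f$ is $L$-Lipschitz, vanishes on $Y$, and satisfies $|f|\le7\delta\epsilon\le\Delta$. So it meets Assumption~\ref{ass}, and the same random choices produce the same run on $f$.

On $B_{3\delta/2}(0)$ we have $|f_1|\le7\delta\epsilon=\rho$, so $f=f_1$ there. Every $g\in\partial_\delta f(0)$ thus has $\langle g,v\rangle=2\epsilon$. The output is not stationary, which is a contradiction. \qed

\end{document}
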